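# Error Variance Estimation in Rough Additive Models: How Smooth Must the Design Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Refitted cross-validation estimates the error variance of a sparse additive model at the root $n$ rate when screening retains the active predictors and the components are smooth. This paper determines what can be achieved after screening when the components are rough. We consider a fixed number $s\ge2$ of predictors, components of Hölder order $d<1/4$, and homoscedastic errors with bounded conditional fourth moments. The joint density of the predictors is unknown, bounded above and away from zero, and Hölder of order $\gamma\in(0,1]$. For every such $d$ and $\gamma$, both taken as known, we find the minimax rate up to logarithmic factors. Up to such factors, the one-predictor rate $n^{-4d/(4d+1)}$ is attainable if and only if $\gamma\ge 2d(1-4d)/(3+4d)$. Below this threshold the exponent is explicit and changes its formula infinitely many times. The lower bound holds with two known active predictors and independent normal errors.

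**Key words:** Additive model, Design smoothness, Minimax lower bound, Refitted cross-validation, Variance estimation

## 1 Introduction

Tests and prediction intervals in regression need an estimate of the error variance. Additive models are attractive for this purpose because they reduce modeling bias, while their components can still be estimated at one-dimensional rates (Stone, 1985). That property requires the joint density of the predictors to be bounded above and below, but not to be smooth.

Chen, Fan and Li (2018) extended the refitted cross-validation (RCV) of Fan, Guo and Hao (2012) to ultrahigh dimensional additive models. Assuming sure screening, such a bounded density, and components of smoothness $d\ge2$, they proved root $n$ consistency and asymptotic normality. We ask how far the smoothness condition can be lowered, and what must then be assumed about the design.

When a fixed number $s$ of predictors is retained, the range $1/4\le d\le1$ is routine. A least squares refit with $\lfloor n/(2s)\rfloor$ bins per predictor has a residual mean square with bias $O(n^{-2d})$ and standard deviation $O(n^{-1/2})$, whatever the design. The question therefore concerns $d<1/4$.

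With one predictor this range is well understood. The minimax rate is $n^{-2d}$ on an equally spaced design (Wang, Brown, Cai and Levine, 2008). Under a random design it is $n^{-4d/(4d+1)}$, and differencing close pairs attains it without any smoothness of the density (Robins, Li, Tchetgen and van der Vaart, 2008; Shen, Gao, Witten and Han, 2020). Shen et al. obtained the same rate for additive models with mutually independent predictors. Theirs is the closest earlier result.

The role of design smoothness has been studied for unstructured multivariate regression. Robins et al. (2008) gave sufficient conditions on it by means of higher order influence functions. For regression functions of smoothness above one, Aronow and Lopatto (2026) found the minimax exponent when the density has no smoothness. Dobriban, Mukherjee, Robins and Wang (2026) gave upper bounds for Hölder densities, and noted that the lower bound for rough densities does not by itself apply to a fixed Hölder class. These works do not give matching bounds as a function of the smoothness of the design.

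We obtain such bounds for the additive model, and make two contributions.

(a) We construct dependent designs of Hölder order $\gamma$ under which no estimator converges faster than $n^{-\kappa}$, up to logarithms, for an explicit $\kappa=\kappa(d,\gamma)$. The construction hides a change of variance in a chain of random functions that oscillate at different scales and alternate between two predictors.

(b) We propose a refitting procedure that attains $n^{-\kappa}$ up to logarithms. In particular, independence is not needed for the one-predictor exponent. A bounded joint density that is bounded away from zero and Hölder of order $1/27$ suffices for every $d<1/4$.

Several ingredients come from earlier work. Estimating a truncated expansion by higher order U-statistics is due to Robins et al. (2008). Kong and Valiant (2018) used related statistics, and lower bounds that hide variance in an unknown covariance matrix, in linear models. Trading variance for a random mean function appears in Wang et al. (2008). Weights whose squares sum to one and unnormalized random densities are used by Aronow and Lopatto (2026). Our recursion (2.5) resembles the adaptive wavelet solvers of Cohen, Dahmen and DeVore (2001). The new elements are the multiscale chain, the truncation rule, and a packing inequality showing that the two match.

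Section 2 describes the procedure and states the results. Section 3 evaluates the exponent in an example, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 An optimal procedure for error variance estimation

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^s$ has density $g$ and

$$Y=f(\mathbf X)+\varepsilon,\qquad f(\mathbf x)=\sum_{j=1}^s f_j(x_j). \tag{2.1}$$

The intercept is absorbed in the components. Fix $s\ge2$, $0<d<1/4$, $0<\gamma\le1$, $L>0$, $0<b<1<B$ and $A_0\ge3$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

**(C1)** $E(\varepsilon\mid\mathbf X)=0$, $E(\varepsilon^2\mid\mathbf X)=\sigma^2$ and $E(\varepsilon^4\mid\mathbf X)\le A_0$.

**(C2)** For every $j$, $|f_j|\le L$ and $|f_j(u)-f_j(v)|\le L|u-v|^d$.

**(C3)** $b\le g\le B$ and $|g(\mathbf x)-g(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|_\infty^\gamma$.

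Put $q=\max(1-\gamma/d,0)$ and $[a]=1+q+\dots+q^{a-1}$, with $[0]=0$. For $a\ge1$ let

$$c_{2a-1}=2[a]-1,\qquad c_{2a}=\frac{4[a]}{3-q}.$$

The exponent and the threshold are

$$\kappa=\min_{l\ge1}\frac{2d(l+1)}{4d+c_l},\qquad \gamma^*=\frac{2d(1-4d)}{3+4d}. \tag{2.2}$$

The minimum exists because $c_l$ is bounded in $l$.

### 2.1 Multiscale refitting

The class $\mathcal P$ shrinks as $\gamma$ grows, and Lemma 1 below shows that $\kappa$ is constant for $\gamma\ge\gamma^*$. In constructing the estimator we may thus assume $\gamma\le\gamma^*$, so that $\gamma<d$. Inner products and unmarked norms refer to Lebesgue measure on $[0,1]^s$.

**Step 1: reweighting.** From the first half of the sample, form a histogram on dyadic cubes whose side is within a factor two of $n^{-1/(2s)}$. Clip it to $[b,B]$, and let $\omega$ be its reciprocal. From now on we condition on this half. Put $\rho=g\omega$ and $\epsilon=\gamma/(4s)$. By (C1),

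$$\sigma^2E\,\omega(\mathbf X)=E\{\omega(\mathbf X)Y^2\}-\theta,\qquad \theta=\int\rho f^2 . \tag{2.3}$$

It remains to estimate $\theta$.

**Step 2: blocks and links.** Let $k_0$ be the power of two in $[n,2n)$, and let $k$ range over the powers of two in $[k_0,n^2]$. Write $P_{j,k}$ for the projection onto functions of $x_j$ that are constant on dyadic intervals of length $1/k$. We use $O(\log n)$ mutually orthogonal *blocks*.

- Block $0$ consists of the additive step functions at resolution $k_0$. Its projection is $Q_0u=\sum_jP_{j,k_0}u-(s-1)\int u$.
- Block $\nu=(j,k)$ is the Haar space with projection $Q_\nu=P_{j,2k}-P_{j,k}$. Its *height* is $\lambda(\nu)=\log k/\log n\ge1$.

We split the operators $Q_\nu(\rho-1)Q_{\nu'}$ into *links* $T$ from $\nu'$ into $\nu$, and give each link a *price* $\pi(T)$.

1. If $\nu\ne\nu'$, there is one link, $Q_\nu\rho Q_{\nu'}$. Its price is $\gamma$ times the largest height of the nonzero blocks among $\nu,\nu'$.
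2. If $\nu=\nu'=0$, there is one link, $Q_0\rho Q_0-Q_0$, of price $\epsilon$.
3. If $\nu=\nu'=(j,k)$, the Haar functions in the block have disjoint supports and constant squares on them. Hence

$$Q_\nu(\rho-1)Q_\nu=(P_{j,k}\rho-1)Q_\nu=(P_{j,k_0}\rho-1)Q_\nu+\sum_{k_0\le k'<k}(Q_{j,k'}\rho)Q_\nu , \tag{2.4}$$

where the functions in parentheses act by multiplication. Each term on the right is a link. The first has price $\epsilon$. The term indexed by $k'$ is called a *loop* of height $\lambda'=\log k'/\log n$, and has price $\gamma\lambda'$.

All prices are at least $\epsilon$. The multipliers in (2.4) commute with $Q_\nu$, so the adjoint of any link is a link with the same price.

**Step 3: graded approximation.** Let $w_\nu=Q_\nu(\rho f)$. Call block $0$ *active at level* $z$ if $z>0$, and a block $\nu\ne0$ active if $z>d\lambda(\nu)$. For $z\le\kappa/2$ define $h^z=\sum_\nu h^z_\nu$, where $h_\nu^z=0$ for inactive blocks and

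$$h_\nu^z=w_\nu-\sum_{T\text{ into }\nu}T\,h^{z-\pi(T)} \tag{2.5}$$

for active ones. Since $h^z=0$ for $z\le0$, the recursion has bounded depth. We will see that $h^z$ approximates $f$ to accuracy about $n^{-z}$.

**Step 4: truncation.** Let $m=\lceil\log n\rceil$, $\zeta_i=i\kappa/(2m)$, $\delta_i=h^{\zeta_i}-h^{\zeta_{i-1}}$ and $h=h^{\kappa/2}=\sum_{i=1}^m\delta_i$. Define

$$\bar\theta=\sum_\nu\big\{2\langle w_\nu,h_\nu\rangle-\|h_\nu\|^2\big\}-\sum_T\ \sum_{i,i':\ \zeta_i+\zeta_{i'}+\pi(T)\le\kappa}\langle\delta_i,T\delta_{i'}\rangle . \tag{2.6}$$

Unrolling (2.5) writes $\bar\theta$ as a signed sum of at most a power of $\log n$ *words*

$$\langle w_{\nu_0},T_1\cdots T_r\,w_{\nu_r}\rangle, \tag{2.7}$$

where $r\ge0$ is bounded and $T_i$ is a link from $\nu_i$ into $\nu_{i-1}$. The list of words depends only on $n,s,d,\gamma$.

**Step 5: refitting.** In a word, assign an independent observation to each $w$ and to each occurrence of $\rho$, using

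$$w_\nu(\mathbf x)=E\{\omega(\mathbf X)Y\,Q_\nu(\mathbf x,\mathbf X)\},\qquad \int\rho u=E\{\omega(\mathbf X)u(\mathbf X)\}.$$

Here a projection is identified with its kernel. Multiply out the terms $-Q_0$ and $-1$ in the links of price $\epsilon$.

A *run* is a maximal string of consecutive equal nonzero blocks among $\nu_0,\dots,\nu_r$. Since $Q_\nu^2=Q_\nu$, a run contributes a single kernel $Q_\nu$ joining two observations. Each of its multipliers joins one further observation to the first of these two. The word thus becomes a signed sum of boundedly many expectations

$$E\Big\{\prod_{v}a_v(\mathbf X_v,Y_v)\prod_{e=\{v,v'\}}K_e(\mathbf X_v,\mathbf X_{v'})\Big\}. \tag{2.8}$$

The products are over the nodes and edges of a tree of bounded size. Each $a_v$ is $\omega$ or $\omega Y$, and each $K_e$ is one of $Q_0$, $P_{j,k_0}$ and $Q_{j,k}$.

To estimate (2.8), split the second half of the sample into equal groups, one per node, discarding any remainder. Average the product over all choices of one observation from each group. Summing these averages with their signs gives an unbiased estimator $\widehat\theta$ of $\bar\theta$. Finally, let

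$$\widehat\sigma^2=\big(\overline{\omega Y^2}-\widehat\theta\,\big)\big/\,\overline\omega,$$

clipped to $[0,A_0^{1/2}]$, where $\overline{\omega Y^2}$ and $\overline\omega$ are averages over the second half.

### 2.2 Sampling properties

We first describe the exponent.

**Lemma 1.** *Fix $0<d<1/4$.*

*(i) We have $2d<\kappa\le4d/(4d+1)$, with equality on the right if and only if $\gamma\ge\gamma^*$.*

*(ii) As $\gamma\downarrow0$, the minimizing index in (2.2) tends to infinity, and*
$$\kappa=2d+\{2+o(1)\}\sqrt{d(1-4d)\gamma}.$$

Each term of (2.2) is a rational function of $\gamma\in(0,d)$. By part (ii), $\kappa$ consists of infinitely many such pieces.

In the theorems, $C$ depends only on the constants that define $\mathcal P$.

**Theorem 1.** *There is a constant $C$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\sigma^2}\ \sup_{P\in\mathcal P}P\big\{|\widetilde\sigma^2-\sigma^2|\ge n^{-\kappa}(\log n)^{-C}\big\}\ge\tfrac12,$$
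*where the infimum is over all estimators. This remains true if the errors are normal and independent of $\mathbf X$, and $f_j=0$ for $j>2$.*

**Theorem 2.** *There is a constant $C$ such that, for all large $n$, the estimator of Section 2.1 satisfies*
$$\sup_{P\in\mathcal P}\big\{E(\widehat\sigma^2-\sigma^2)^2\big\}^{1/2}\le n^{-\kappa}(\log n)^C.$$

The minimax root mean squared error over $\mathcal P$ is therefore $n^{-\kappa}$ up to logarithmic factors. Its exponent equals that for one predictor exactly when $\gamma\ge\gamma^*$.

**Remark 1.**

(a) Theorem 2 can serve as the second stage of RCV. Suppose that (C1)–(C3) hold for $p$ predictors, with $p$ arbitrary. Suppose also that screening one half of the data returns a fixed number $s$ of predictors, which include the active ones with probability tending to one. Marginal densities inherit (C3), so Theorem 2 applies conditionally to the other half. Exchanging the halves and averaging gives an error of order $O_p\{n^{-\kappa}(\log n)^C\}$.

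(b) No screening method can overcome Theorem 1, because the active set is known there. Nor is the bound caused by weak signals. Adding the known function $L(x_1+x_2)/2$ to every regression function in the proof leaves the argument unchanged, and keeps both active components away from zero in norm.

(c) The largest value of $\gamma^*$ over $d$ is $(7-4\sqrt3)/2<1/27$. Very little smoothness of the design thus restores the one-predictor exponent. Moreover, every $\gamma>0$ permits a polynomial improvement on the bound $n^{-2d}$ for the least squares refit.

## 3 A numerical illustration

Table 1 evaluates (2.2) at $d=1/8$, where $\gamma^*=1/28$. The entries come from the formula, not from simulation.

**Table 1: The minimax exponent for $d=1/8$**

| $\gamma$ | $\ge1/28$ | $1/32$ | $1/80$ | $1/800$ | $\downarrow0$ |
|---|---|---|---|---|---|
| Smallest minimizing $l$ | 1 | 2 | 3 | 13 | $\to\infty$ |
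| $\kappa$ | 0.333 | 0.329 | 0.303 | 0.267 | $\to0.250$ |

The index $l$ is the length of the least favorable chain, and the case $l=2$ explains the threshold informally. Let $W_1(x_1)$ and $W_2(x_2)$ be random functions that oscillate at scale $1/k$, where $k\gg n$. Take $g\approx1+k^{-\gamma}W_1W_2$. Let $Y$ have unit variance, and covariances $k^{-d}$ with $W_1$ and $\pm k^{-d}$ with $W_2$.

The sign changes $\sigma^2$ by about $k^{-2d-\gamma}$, but close pairs in either coordinate do not reveal it. It shows only in triples, in which the first two observations are close in $x_1$ and the last two are close in $x_2$. There are about $n^3/k^2$ triples, so the sign is hidden when $n^3k^{-2-4d-2\gamma}$ is small. This gives the exponent $3(2d+\gamma)/(2+4d+2\gamma)$, which is below $4d/(4d+1)$ exactly when $\gamma<\gamma^*$.

## 4 Discussions

For $d<1/4$, the variance in an additive model with two or more predictors can be estimated at the one-predictor exponent only if the design has a definite amount of smoothness. No such requirement arises with one predictor, or in Stone's theory for the components.

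Our bounds differ by logarithmic factors. The procedure uses $d$ and $\gamma$, and its constants grow quickly as $\gamma$ decreases, so it is meant to establish the rate and is not a practical recommendation. We have not treated adaptation, a growing number of retained predictors, or unstructured multivariate regression with a Hölder design.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Since $c_l\le l$ and $4d<1$, the $l$th term of (2.2) is at least $2d(l+1)/(4d+l)>2d$. The first term is $4d/(4d+1)$. With $\eta=\kappa/(2d)$ we thus have $1<\eta<2$ and $\kappa<1/2$. The definition of $\kappa$ is equivalent to

$$\max_{l\ge1}(\eta c_l-l)=1-2\kappa. \tag{A.1}$$

(i) The $l$th term of (2.2) is at least the first if and only if

$$4d+c_l\le(l+1)(1+4d)/2 .$$

This holds for $l=1$, and for $l=2$ it is equivalent to $\gamma\ge\gamma^*$. If $\gamma\ge\gamma^*$, then

$$q\le\frac{1+12d}{3+4d}\le\frac{1+4d}2,$$

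where the last inequality is $(1-4d)^2\ge0$. Hence $c_{l+2}-c_l\le2q\le1+4d$, and the required inequality follows for all $l$ by induction.

(ii) Let $l$ be the smallest minimizer in (2.2). Define its *profile* $\lambda_1,\dots,\lambda_l$ as follows. The middle entry is $\eta$ if $l$ is odd, and the two middle entries are $2\eta/(3-q)$ if $l$ is even. Each step outward multiplies the entry by $q$. The entries sum to $\eta c_l$, and

$$\sum_{a=1}^l(\lambda_a-1)=1-2\kappa,\qquad \min_a\lambda_a=\lambda_1>1 . \tag{A.2}$$

The inequality follows from the equality when $l\le2$. When $l\ge3$, if $\lambda_1\le1$, deleting both end entries would show that $l-2$ also attains the maximum in (A.1). Note that (A.2) holds for every $\gamma$.

Comparing $l$ with $l+2$ in (A.1) gives $q\lambda_1\le1$. Each half of the profile is therefore a geometric progression that starts within one step of $\eta$ and ends within one step of $1$. Comparing the sum in (A.2) with an integral gives, as $\gamma\downarrow0$,

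$$1-2\kappa=\frac{2(\eta-1-\log\eta)}{\log(1/q)}+O(\eta-1).$$

This forces $\eta\to1$, and then $(\eta-1)^2d/\gamma\to1-4d$, which is the stated expansion. Each fixed term of (2.2) stays away from $2d$, so $l\to\infty$. ∎

### A.2 Proof of Theorem 1

**The chain.** Take $l$ and the profile from (A.2). Put $z_0=0$ and $z_a=d\lambda_a$ for $1\le a\le(l+1)/2$, and extend by $z_{l+1-a}=\kappa-z_a$. If $l\ge2$, then $\gamma<\gamma^*<d$. The definition of the profile gives

$$\begin{aligned}\min(z_a,\kappa-z_a)&=d\lambda_a &&(1\le a\le l),\\ z_{a+1}-z_a&=\gamma\max(\lambda_a,\lambda_{a+1})&&(1\le a<l).\end{aligned} \tag{A.3}$$

Set

$$k_a=\lceil n^{\lambda_a}\rceil\quad(1\le a\le l),\qquad t_a=(\log n)^{-2}n^{-(z_{a+1}-z_a)}\quad(0\le a\le l).$$

The smallest $k_a$ is $k_1$, and $n/k_1\to0$.

Let $j(a)=1$ for odd $a$ and $j(a)=2$ for even $a$. Let $\psi(u)=\cos(\pi u/2)1\{|u|\le1\}$. With independent standard normal coefficients $\xi=(\xi_{ai})$, of law $\Pi$, define

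$$W_a(\mathbf x)=\sum_{i=0}^{k_a}\xi_{ai}\,\psi(k_ax_{j(a)}-i).$$

For each $\mathbf x$, the vector $W(\mathbf x)$ is $N(0,I_l)$ under $\Pi$.

Let $A$ be the symmetric $l\times l$ matrix with $A_{a,a+1}=A_{a+1,a}=t_a$ for $1\le a<l$ and zeros elsewhere. Put $\Gamma=I+A$ and $N=\Gamma^{-1}-I=-A\Gamma^{-1}$. The design density is

$$g(\mathbf x)=G(W(\mathbf x))/Z,\qquad G(w)=(\det\Gamma)^{-1/2}\exp(-w^TNw/2),$$

where $Z=\int G(W(\mathbf x))\,d\mathbf x$. The two hypotheses share this design. With $e_a$ the unit vectors of $\mathbb R^l$, they are given by

$$v_\pm=t_0e_1\pm t_le_l,\qquad \beta_\pm=\Gamma^{-1}v_\pm,\qquad f_\pm=\beta_\pm^TW,\qquad \sigma_\pm^2=1-v_\pm^T\Gamma^{-1}v_\pm ,$$

and the errors are $N(0,\sigma_\pm^2)$, independent of $\mathbf X$.

All principal minors of $\Gamma$ tend to one. Cramer's rule for a tridiagonal matrix therefore gives $|(\Gamma^{-1})_{aa'}|=\{1+o(1)\}t_a\cdots t_{a'-1}$ for $a\le a'$. By (A.3),

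$$|\beta_{\pm,a}|\le\frac{Cn^{-d\lambda_a}}{(\log n)^2},\qquad \Delta:=|\sigma_+^2-\sigma_-^2|=\{4+o(1)\}\prod_{a=0}^lt_a=\frac{\{4+o(1)\}\,n^{-\kappa}}{(\log n)^{2l+2}}. \tag{A.4}$$

Also $1/2\le\sigma^2_\pm\le1$ for large $n$.

**The design points.** Call two distinct indices $j$-*close*, for $j=1,2$, if the $j$th coordinates of their design points differ by at most $2/k_1$. A *mixed cycle* is a cyclic sequence of $r\ge2$ distinct indices in which each step is labeled by a coordinate in which its ends are close, and both labels occur. Let $F$ be the set of configurations with no mixed cycle.

In a mixed cycle, the steps with a given label form a forest. Hence, for a sample from any density bounded by 2,

$$P(F^c)\le\sum_{r\ge2}n^r\,2^r\,2^r(4/k_1)^r\to0 . \tag{A.5}$$

An *alternating path* is a sequence of indices whose steps are alternately 1-close and 2-close, starting with either label. On $F$ such a path never repeats an index, since the first repetition would close a mixed cycle.

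On $F$ there is also at most one alternating path with given endpoints and a given label sequence. Indeed, follow two different ones from the index where they first separate until the first path next meets the second. The two segments form a cycle. One of them has at least two steps, so the cycle is mixed.

**Integrating out the coefficients.** Fix a configuration in $F$. The covariance matrix of $(W_a(\mathbf x_i))_{i\le n}$ is $I_n+E_a$. The matrix $E_a$ has zero diagonal and entries bounded by one, and an entry vanishes unless the two points are within $2/k_a$ in coordinate $j(a)$.

Let $\mathbf E=\operatorname{diag}(E_1,\dots,E_l)$ and $\mathbf K=I+\mathbf E$. Let $\mathbf A,\boldsymbol\Gamma,\mathbf N$ be the Kronecker products of $A,\Gamma,N$ with $I_n$. A nonzero entry of $(\mathbf{EA})^r$ requires an alternating path with $r$ steps, so $\mathbf{EA}$ is nilpotent. Direct multiplication gives

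$$I+\mathbf{KN}=(I-\mathbf{EA})\boldsymbol\Gamma^{-1}.$$

Therefore $\det(I+\mathbf K^{1/2}\mathbf N\mathbf K^{1/2})=(\det\Gamma)^{-n}$. The same computation applies with $A$ replaced by $uA$ for $0\le u\le1$. The determinant never vanishes along this path, so $I+\mathbf K^{1/2}\mathbf N\mathbf K^{1/2}$ is positive definite. The Gaussian integral now gives

$$\int\prod_{i=1}^nG(W(\mathbf x_i))\,\Pi(d\xi)=1. \tag{A.6}$$

Under the probability measure $\prod_iG(W(\mathbf x_i))\,\Pi(d\xi)$, the array $(W_a(\mathbf x_i))$ is centered normal with covariance

$$(I+\mathbf{KN})^{-1}\mathbf K=\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf M\boldsymbol\Gamma,\qquad \mathbf M=\sum_{r\ge0}(\mathbf{EA})^r\mathbf E .$$

Here we used $\mathbf K=(I-\mathbf{EA})+\mathbf E\boldsymbol\Gamma$.

Define measures on the coefficients and the data by

$$d\widetilde P_\pm=1_F\,\Pi(d\xi)\prod_{i=1}^nG(W(\mathbf x_i))\,\varphi_{\sigma_\pm}\{y_i-f_\pm(\mathbf x_i)\}\,d\mathbf x_i\,dy_i,$$

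where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. By (A.6), both have Lebesgue measure on $F$ as their design marginal. Given the design, the response vector is $N(0,V_\pm)$, where

$$V_\pm=I_n+\sum_{a,a'}v_{\pm,a}v_{\pm,a'}M_{aa'}\succeq\sigma_\pm^2I_n$$

and $M_{aa'}$ are the $n\times n$ blocks of $\mathbf M$. In particular,

$$V_+-V_-=2t_0t_l(M_{1l}+M_{1l}^T).$$

**The hypotheses are close.** The block $M_{1l}$ is a sum over walks $1=a_1,\dots,a_r=l$ with steps $\pm1$. Each walk contributes

$$A_{a_1a_2}\cdots A_{a_{r-1}a_r}\,E_{a_1}\cdots E_{a_r}.$$

On $F$, each entry of $E_{a_1}\cdots E_{a_r}$ comes from at most one path, and that path has distinct indices. Writing $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, we obtain

$$\int_F\|E_{a_1}\cdots E_{a_r}\|_{\rm Fr}^2\le n\prod_{i=1}^r\frac{4n}{k_{a_i}}.$$

Every walk visits each of $1,\dots,l$ and uses each of $t_1,\dots,t_{l-1}$. There are at most $2^r$ walks with $r$ entries, and each additional entry contributes a factor at most $(4n/k_1)^{1/2}=o(1)$ to the norm. Minkowski's inequality and (A.2) yield

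$$\int_F\|V_+-V_-\|_{\rm Fr}^2\le C\Big(\prod_{a=0}^lt_a\Big)^2n^{1-\sum_a(\lambda_a-1)}=C(\log n)^{-4l-4}\to0 .$$

The two Kullback–Leibler divergences between $N(0,V_+)$ and $N(0,V_-)$ sum to

$$\tfrac12\operatorname{tr}\{V_+^{-1}(V_+-V_-)V_-^{-1}(V_+-V_-)\}\le2\|V_+-V_-\|_{\rm Fr}^2 .$$

By Pinsker's inequality, the total variation distance between the data marginals of $\widetilde P_+$ and $\widetilde P_-$ tends to zero. The events $D_\pm=\{|\widetilde\sigma^2-\sigma_\pm^2|\ge\Delta/2\}$ cover the sample space. Using (A.5) for the uniform density, we get, uniformly over estimators,

$$\widetilde P_+(D_+)+\widetilde P_-(D_-)\ge1-o(1). \tag{A.7}$$

**Return to the model.** We have $E_\Pi Z=1$. Apply (A.6) to two points. It shows that $G(W(\mathbf x))$ and $G(W(\mathbf x'))$ are uncorrelated unless the points are close in both coordinates. Since $E_\Pi G(W(\mathbf x))^2\to1$, it follows that $\operatorname{var}_\Pi Z=O(k_1^{-2})$. Hence the event

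$$\Xi=\big\{\max|\xi_{ai}|\le3\sqrt{\log n},\ \ |Z-1|\le(nk_1)^{-1/2}\big\}$$

has $\Pi(\Xi)\to1$. On $\Xi$ we have $Z^n=1+o(1)$, $|W_a|\le C\sqrt{\log n}$ and

$$|W_a(\mathbf x)-W_a(\mathbf x')|\le C\sqrt{\log n}\,\min\{1,k_a|x_{j(a)}-x'_{j(a)}|\}.$$

By (A.4), the sup norms and $d$-Hölder constants of the components of $f_\pm$ tend to zero on $\Xi$.

On the cube $\|w\|_\infty\le C\sqrt{\log n}$ we have $G=1+o(1)$. By (A.3), on the same cube,

$$|\partial G/\partial w_a|=G\,|(A\Gamma^{-1}w)_a|\le C(\log n)^{-3/2}n^{-\gamma\lambda_a}.$$

Thus $g\to1$ uniformly on $\Xi$, with $\gamma$-Hölder constant $O(1/\log n)$. For large $n$, every $\xi\in\Xi$ therefore defines two members of $\mathcal P$. Denote the laws of their samples by $P_{\xi,\pm}$.

We have $d\widetilde P_\pm=1_FZ^n\,dP_{\xi,\pm}\,\Pi(d\xi)$, so (A.5) gives $\widetilde P_\pm(\Xi)\to1$. The total mass of $\widetilde P_\pm$ is at most one, so $\widetilde P_\pm(\Xi^c)\to0$. Consequently

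$$\widetilde P_\pm(D_\pm)\le\sup_{\xi\in\Xi}P_{\xi,\pm}(D_\pm)+o(1).$$

Together with (A.4) and (A.7), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Recall that $\gamma<d$. We write $\lesssim$ for an inequality up to a constant times a fixed power of $\log n$, uniformly over $\mathcal P$.

Each histogram cell has probability of order $n^{-1/2}$. By Bernstein's inequality and (C3), the sup norm error of the histogram is $O(n^{-1/8}+n^{-\gamma/(2s)})$ with probability $1-O(1/n)$. Since $\widehat\sigma^2$ is clipped, the exceptional event adds $O(1/n)$ to the mean squared error. We may thus assume

$$\|\rho-1\|_\infty\le n^{-\epsilon}.$$

For $k\ge k_0$, the weight $\omega$ is constant on each dyadic cube of side $1/k$. So $\rho$ oscillates by at most $Ck^{-\gamma}$ on such a cube.

**Lemma A.1 (bias).** $|\bar\theta-\theta|\lesssim n^{-\kappa}$.

*Proof.* We first show that every link has operator norm

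$$\|T\|\le Cn^{-\pi(T)}. \tag{A.8}$$

This is immediate for links of price $\epsilon$. Next let $u$ and $u'$ lie in different blocks, and let $k$ be the largest resolution of a nonzero block among the two. Then $uu'$ integrates to zero on every dyadic cube of side $1/k$. Subtracting from $\rho$ its averages on these cubes gives $|\int\rho uu'|\le Ck^{-\gamma}\|u\|\|u'\|$. The same subtraction at resolution $k'$ gives $\|Q_{j,k'}\rho\|_\infty\le Ck'^{-\gamma}$, which covers the loops.

We next show that

$$\|h^z-f\|\lesssim n^{-z}\qquad(z\le\kappa/2). \tag{A.9}$$

This is clear for $z\le0$, and we proceed by induction in steps of $\epsilon$. By (C2), $\|f-\sum_\nu Q_\nu f\|\le Cn^{-2d}\le Cn^{-\kappa/2}$. Hence

$$Q_\nu f=w_\nu-\sum_{T\text{ into }\nu}Tf+O(n^{-\kappa/2})$$

in norm. For an active block, subtract this from (2.5). By (A.8) and the induction hypothesis,

$$\|h^z_\nu-Q_\nu f\|\le\sum_{T\text{ into }\nu}\|T\|\,\|h^{z-\pi(T)}-f\|+Cn^{-\kappa/2}\lesssim n^{-z}.$$

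A block that is inactive at a level $z>0$ is nonzero, and (C2) gives $\|Q_\nu f\|\le Cn^{-d\lambda(\nu)}\le Cn^{-z}$. Summing over blocks proves (A.9), because the induction has boundedly many steps.

Without the restriction on $i,i'$, the right side of (2.6) equals

$$2\langle\rho f,h\rangle-\langle h,\rho h\rangle=\theta-\int\rho(f-h)^2 .$$

The last integral is $\lesssim n^{-\kappa}$ by (A.9). Also $\|\delta_i\|\lesssim n^{-\zeta_i}$, so each omitted term is $\lesssim n^{-\zeta_i-\zeta_{i'}-\pi(T)}\le n^{-\kappa}$ in absolute value. There are $O(\log^4n)$ such terms. ∎

The *items* of a word are its runs and its loops. A run has the height of its block.

**Lemma A.2 (variance).** *If the items of a word have heights $\lambda_1,\dots,\lambda_l$, its estimator has variance at most $Cn^{-1+\sum_i(\lambda_i-1)}$.*

*Proof.* It suffices to treat one tree (2.8), say with $V$ nodes. Each kernel is symmetric and satisfies

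$$|K_e|\le Ck_e,\qquad \sup_{\mathbf x}\int|K_e(\mathbf x,\mathbf x')|\,d\mathbf x'\le C,$$

where $k_e\ge n$ is its resolution. By Step 5 there is one edge with $k_e=n^{\lambda_i}$ for each item, and all other edges have $k_e=k_0<2n$.

Let $H$ be the product in (2.8). For a set $S$ of nodes, let $H_S$ be a copy that shares exactly the observations at $S$. The groups have size of order $n$, so the variance is at most

$$C\sum_{S\ne\emptyset}n^{-|S|}E|HH_S|.$$

By (C1) and (C2), integrating out the responses costs a constant. The remaining kernels form two copies of the tree glued along $S$. This is a connected multigraph with $2V-|S|$ nodes and $2V-2$ edges.

Extend the first copy to a spanning tree. This omits $|S|-1$ distinct edges of the second copy. Bound their kernels by $Ck_e$, and integrate the spanning tree one leaf at a time, using $g\le B$. Since every $k_e\ge n$,

$$n^{-|S|}E|HH_S|\le Cn^{-1}\prod_e(k_e/n),$$

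where the product is over all edges of the original tree. ∎

**Lemma A.3 (packing).** *Every word arising from (2.6) satisfies $\sum_i(\lambda_i-1)\le1-2\kappa$.*

*Proof.* We place disjoint intervals for the items inside $[0,\kappa]$, and then bound their total length.

*Positions.* Unrolling $h^z$ produces strings of blocks. Each block is active at its level, and each link lowers the level by its price. Every inner product in (2.6) joins two such strings, with $w_\nu$ counted as a string of one block at level $\kappa/2$.

Give a block in the left string a position equal to its level. Give a block in the right string the position $\kappa$ minus its level. In the first sum of (2.6), the two strings share their central block, at position $\kappa/2$. In the second sum they start at levels $z,z'\le\kappa/2$ with $z+z'+\pi(T)\le\kappa$. In both cases the word (2.7) receives positions $z_0,\dots,z_r$ such that

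$$z_i-z_{i-1}\ge\pi(T_i),\qquad d\lambda(\nu_i)\le z_i\le\kappa-d\lambda(\nu_i)\quad\text{if }\nu_i\ne0. \tag{A.10}$$

*Intervals.* If there are no items, the claim follows from $\kappa<1/2$. Otherwise fix a run of greatest height. No loop is higher than the run containing it.

Consider a run of height $\lambda$ with first position $z$ and last position $z'$. Assign it $[z-\gamma\lambda,z]$ if it lies to the left of the fixed run, and $[z',z'+\gamma\lambda]$ if it lies to the right. Assign both intervals to the fixed run. To a loop $T_i$ of height $\lambda$, assign a subinterval of $[z_{i-1},z_i]$ of length $\gamma\lambda$.

A link entering or leaving a run of height $\lambda$ has price at least $\gamma\lambda$. By (A.10), the assigned intervals therefore have disjoint interiors. An interval for height $\lambda$ has length $\gamma\lambda$ and lies in

$$[(d-\gamma)\lambda,\ \kappa-(d-\gamma)\lambda].$$

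*Inequalities.* Order the heights as $\lambda_1\ge\dots\ge\lambda_l$, and let $\lambda_0=\lambda_1$ account for the extra interval. For $1\le i\le l$, the leftmost and rightmost of the intervals numbered $0,\dots,i$ are different. Hence

$$\gamma(\lambda_0+\dots+\lambda_i)+(d-\gamma)(\lambda_{i-1}+\lambda_i)\le\kappa. \tag{A.11}$$

Recall that $\eta=\kappa/(2d)$. The cases $i=1$ and, if $l\ge2$, $i=2$ read

$$\lambda_1\le\eta,\qquad(2-q)\lambda_1+\lambda_2\le2\eta. \tag{A.12}$$

With $u_i=\kappa-\gamma(\lambda_0+\dots+\lambda_i)$, inequality (A.11) says that $u_i\ge qu_{i-2}$ for $i\ge2$. Put

$$\Lambda=\lambda_1+\dots+\lambda_l=(\kappa-u_l)/\gamma-\lambda_1 .$$

Iterating down to $u_1$ or $u_2$, and using $\kappa(1-q^a)/\gamma=2\eta[a]$, we obtain

$$\Lambda\le2\eta[a]+\begin{cases}(2q^a-1)\lambda_1,& l=2a+1,\\ (2q^a-1)\lambda_1+q^a\lambda_2,& l=2a+2.\end{cases} \tag{A.13}$$

There are three cases.

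1. Suppose $l=2a+1$ and $q^a\ge1/2$. Then (A.12) gives $\Lambda\le\eta(2[a+1]-1)=\eta c_l$.

2. Suppose $l=2a+2$ and $q^a\ge1/3$. We have the identity
$$(2q^a-1)\lambda_1+q^a\lambda_2=\frac{3q^a-1}{3-q}\{(2-q)\lambda_1+\lambda_2\}-\frac{1-q^{a+1}}{3-q}(\lambda_1-\lambda_2).$$
With (A.12) it gives
$$\Lambda\le2\eta\Big\{[a]+\frac{3q^a-1}{3-q}\Big\}=\frac{4\eta[a+1]}{3-q}=\eta c_l .$$

3. Otherwise $a\ge1$, and the last term of (A.13) is nonpositive. Then $\Lambda\le2\eta[a]=\eta c_{2a-1}+\eta$. Since $\eta<2$ and $l\ge2a+1$, we get $\Lambda-l\le\eta c_{2a-1}-(2a-1)$.

In each case (A.1) yields $\Lambda-l\le1-2\kappa$. ∎

By Lemmas A.2 and A.3, the estimator of each word has standard deviation $O(n^{-\kappa})$. The number of words is at most a power of $\log n$. Minkowski's inequality and Lemma A.1 give $\{E(\widehat\theta-\theta)^2\}^{1/2}\lesssim n^{-\kappa}$.

Finally, $\overline\omega\ge1/B$, and clipping cannot increase the error, so

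$$|\widehat\sigma^2-\sigma^2|\le B\,\big|\overline{\omega(Y^2-\sigma^2)}-\theta\big|+B\,|\widehat\theta-\theta| .$$

By (2.3) and (C1), the first term has root mean square $O(n^{-1/2})$. Since $\kappa<1/2$, Theorem 2 follows. ∎
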